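\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\sfN}{\mathsf{N}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\unif}{\mathrm{unif}}

\title[Exact worst-case rates for stochastic greedy-type algorithms]{Exact worst-case rates of stochastic greedy-type algorithms for Configuration Optimization Problems}
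\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nielen and Tse model Greedy Sampling Methods as Markov jump processes. When a step from a configuration of $n$ points removes on average a fraction $\mu n^{-\beta}$ of the error, they obtain a polynomial rate for $0<\beta<1$ and a logarithmic rate for $\beta=1$.

We determine the exact worst-case probability that the error has not fallen below a given tolerance at a given time. Under the same assumptions, the two rates become stretched exponential and polynomial, with optimal exponents. The exact formula extends to gains that are convex functions of the error.

We then revisit piecewise linear interpolation in one dimension and show that the exponential convergence stated by Nielen and Tse fails for every non-affine $C^2$-function. The mean $L^1$-error has order $t^{-2}$ for uniform sampling, but order $t^{-1/2}$ for their Randomized Polytope Division Method. For strongly convex functions, a change of weights restores the optimal order and brings the error within an explicit universal factor of that of the best configuration.
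\end{abstract}

\maketitle

\section{Introduction}
Greedy Sampling Methods (GSMs) build a set of samples one point at a time. They are a standard tool for reduced bases \cite{BCD,CDDN}, and randomized variants are used in low-rank approximation \cite{CETW,DG}. Nielen and Tse \cite{NT} describe such methods as Markov processes and derive convergence rates from a lower bound on the mean gain of a single step. In this work, we determine exactly what such a bound implies for the error.

\subsection*{Configuration Optimization Problems}
Let $P\subset\R^d$ be compact. We write $\Omega_n:=P^n$ for the configurations of $n$ points, $\Omega:=\bigsqcup_{n\ge1}\Omega_n$, and $\sfN(\eta):=n$ for $\eta\in\Omega_n$. A Configuration Optimization Problem (COP) has the following form.

\begin{problem}
Given an error function $\scrG\colon\Omega\to[0,+\infty)$ and $n\ge1$, find $\eta\in\Omega_n$ whose error is as close as possible to
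\[
 \scrG_n^*:=\inf_{\sigma\in\Omega_n}\scrG(\sigma).
\]
\end{problem}

A stochastic GSM adds random points at unit rate and produces a process $(\eta_t)_{t\ge0}$ in $\Omega$. Suppose that $\scrG$ is bounded, that adding a point never increases it, and that a step from $\Omega_n$ removes on average at least a fraction $\mu n^{-\beta}$ of it. The main theorem of \cite{NT}, Theorem~4.3, states that for $t\ge1$,
\begin{equation}\label{eq:NT}
 \p\bigl(\scrG(\eta_t)>\eps\bigr)\le\frac{c_\scrG}{\eps}\,\E[\scrG(\eta_0)]\,\theta_\beta(t),\qquad
 \theta_\beta(t)=\begin{cases}e^{-\mu t},&\beta=0,\\ t^{1-1/\beta},&0<\beta<1,\\ 1/\log(1+t),&\beta=1.\end{cases}
\end{equation}

\subsection*{Literature overview}
For reduced bases, greedy errors are usually compared with Kolmogorov widths. This is done in \cite{BCD} for the weak greedy method and in \cite{CDDN} for random training sets. In \cite{CETW,DG}, sampling in proportion to the residual is analyzed for matrices. These results rely on a linear structure that \eqref{eq:NT} does not require.

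Bounds based only on the mean gain of a step belong to drift analysis. In \cite{Karp}, Karp proves tight tail bounds for time-homogeneous recurrences in which the relative gain does not decrease as the process gets smaller. This is the opposite of the convex case studied here. Tail bounds under multiplicative and variable drift are given in \cite{DoG,LW}. In \cite{YJLY}, rates in expectation and almost surely are obtained for monotone randomized algorithms with general error bounds and variable step sizes, together with qualitatively matching deterministic examples. The argument closest to ours is that of Richt\'arik and Tak\'a\v{c} \cite[Theorem~1]{RT}, who treat linear and quadratic gains with constant coefficients by setting the error to zero below the tolerance. We borrow this truncation, and show that it leads to the exact worst case for every sequence of convex gains in our class.

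Our interpolation results use ideas from random interval splitting. Intervals that split at a rate given by a power of their length are studied in \cite{Fil,BD1,BD2,Ber}. The embedding with exponential clocks, the constants in Lemma~\ref{lem:model}, and the contrast between power zero and positive powers come from this theory. The order $n^{-2}$ for polygonal approximation of convex curves is classical, both for optimal vertices \cite{MV} and for independent ones \cite{Sch}.

\subsection*{Outline of paper}
Section~\ref{sec:process} describes the process. In Section~\ref{sec:global}, we compute the worst-case value of $\p(\scrG(\eta_t)\ge\eps)$ (Theorem~\ref{thm:exact}). It follows (Theorem~\ref{thm:rates}) that \eqref{eq:NT} holds for all $t\ge0$ with $c_\scrG=1$ and with $\theta_\beta(t)$ replaced by
\[
 \exp\Bigl(-\mu\,\frac{(1+t)^{1-\beta}-1}{1-\beta}\Bigr)\quad\text{for }0\le\beta<1,
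 \qquad (1+t)^{-\mu}\quad\text{for }\beta=1,
\]
and that these exponents are optimal.

In Section~\ref{sec:interpolation}, we turn to piecewise linear interpolation. We show that the exponential rate in \cite[Theorem~5.9]{NT} cannot hold, and we give the correct rate for uniform sampling. Section~\ref{sec:rpdm} treats the Randomized Polytope Division Method (R-PDM) of \cite{NT} and a variant with different weights.

Our contributions can be summarized as follows.
\begin{enumerate}
\item We replace \eqref{eq:NT} by a bound that is attained at every time and that holds under a more general improvement condition.
\item For interpolation in one dimension, we determine the order of the mean and of the variance of the R-PDM error, and its almost sure exponent. The variance is studied only numerically in \cite{NT}.
\item For strongly convex functions, we give weights for which the error is asymptotically an explicit multiple of $\scrG_n^*$. The multiple can be taken arbitrarily close to $2$.
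\end{enumerate}

\section{The configuration process and its jump chain}\label{sec:process}
For $\eta=(y_1,\dots,y_n)$ and $y\in P$, let $\eta\oplus y:=(y,y_1,\dots,y_n)$. Throughout, $\lambda$ is a Borel probability kernel from $\Omega$ to $P$, and $(\eta_t)_{t\ge0}$ is the Markov process with $\eta_0\in\Omega_1$ and generator
\[
 LF(\eta):=\int_P\bigl[F(\eta\oplus y)-F(\eta)\bigr]\,\lambda(\eta,dy).
\]
The total jump rate equals one in every state. We may therefore write
\begin{equation}\label{eq:chain}
 \eta_t=\xi_{\sfN_t},
\end{equation}
where $\sfN_t-1$ is a Poisson process of unit rate and $(\xi_n)_{n\ge1}$ is an \emph{independent} Markov chain with $\xi_1=\eta_0$, $\xi_n\in\Omega_n$, and $\E[F(\xi_{n+1})\mid\xi_n]=(F+LF)(\xi_n)$.

We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ eventually stays between two positive constants. Since $\sfN_t/t\to1$ almost surely and $\p(\sfN_t\le t/2)$ is exponentially small, every nonnegative sequence $(u_n)$ satisfies
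\begin{equation}\label{eq:transfer}
 u_n\sim n^{-c}\quad\Longrightarrow\quad\E[u_{\sfN_t}]\sim t^{-c}\qquad(c>0),
\end{equation}
and the same holds with $\asymp$ in place of $\sim$.

\begin{definition}
For $\mu\in(0,1)$ and $\beta\in[0,1]$, we set $\mu_n:=\mu n^{-\beta}$ and
\[
 \pi_n:=\prod_{k=1}^{n-1}(1-\mu_k),\qquad
 \Theta_{\mu,\beta}(t):=\E[\pi_{\sfN_t}],\qquad
 \tau_\beta(t):=\int_0^t\frac{ds}{(1+s)^\beta}.
\]
\end{definition}

\begin{lemma}\label{lem:theta}
For all $t\ge0$, we have $e^{-\mu t}\le\Theta_{\mu,\beta}(t)\le e^{-\mu\tau_\beta(t)}$. Moreover, as $t\to\infty$,
\[
 \log\Theta_{\mu,\beta}(t)\sim-\frac{\mu\,t^{1-\beta}}{1-\beta}\quad\text{for }0\le\beta<1,
 \qquad \Theta_{\mu,1}(t)\sim\frac{t^{-\mu}}{\Gamma(1-\mu)}.
\]
\end{lemma}

\begin{proof}
Write $\Theta=\Theta_{\mu,\beta}$. The sequences $(\mu_n)$ and $(\pi_n)$ are nonincreasing, so $\mu_{\sfN_t}$ and $\pi_{\sfN_t}$ have nonnegative covariance. With Jensen's inequality for $x\mapsto x^{-\beta}$, this gives
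\[
 -\Theta'(t)=\E[\mu_{\sfN_t}\pi_{\sfN_t}]\ge\E[\mu_{\sfN_t}]\,\Theta(t)\ge\mu(1+t)^{-\beta}\,\Theta(t).
\]
Also $-\Theta'\le\mu\Theta$ and $\Theta(0)=1$. The two bounds follow, and they coincide for $\beta=0$.

The differences $\pi_n-\pi_{n+1}=\mu_n\pi_n$ are nonincreasing, so the piecewise linear extension of $(\pi_n)$ is convex. Jensen's inequality yields $\Theta(t)\ge\pi_{\lceil t\rceil+1}$. For $0<\beta<1$, we have $\log\pi_n\sim-\sum_{k<n}\mu_k\sim-\mu n^{1-\beta}/(1-\beta)$, which matches the upper bound. For $\beta=1$, we apply \eqref{eq:transfer} to
\[
 \pi_n=\frac{\Gamma(n-\mu)}{\Gamma(1-\mu)\Gamma(n)}\sim\frac{n^{-\mu}}{\Gamma(1-\mu)}.\qedhere
\]
\end{proof}

\section{Exact Convergence Rates: Global Functions}\label{sec:global}
This section contains our main result. We work under the following assumption.

\begin{assumption}\label{ass:G}
The Borel function $\scrG\colon\Omega\to[0,+\infty)$ has these properties:
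\begin{enumerate}
\item (\emph{Boundedness}) $\scrG\le c_0$ for some $c_0>0$.
\item (\emph{Monotonicity}) $\scrG(\eta\oplus y)\le\scrG(\eta)$ for all $\eta\in\Omega$ and $y\in P$.
\item (\emph{Convex improvement}) There are convex $1$-Lipschitz functions $\psi_n\colon[0,c_0]\to[0,+\infty)$ with $\psi_n(0)=0$ such that
\[
 -L\scrG(\eta)\ge\psi_n(\scrG(\eta))\qquad\text{for all }n\ge1,\ \eta\in\Omega_n.
\]
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:equiv}
The improvement factor condition \cite[Assumption~4.1(3')]{NT}, with parameters $\gamma\in(0,1)$ and $\delta\in(0,1]$, asks for sets $B(\eta)$ with $\lambda(\eta,B(\eta))\ge\delta$ and
\[
 \int_{B(\eta)}\bigl[\scrG(\eta)-\scrG(\eta\oplus y)\bigr]\lambda(\eta,dy)\ge\gamma\delta\,\sfN(\eta)^{-\beta}\scrG(\eta).
\]
By monotonicity, $B(\eta)$ can always be enlarged to $P$. The hypotheses of \cite[Theorem~4.3]{NT} are thus equivalent to Assumption~\ref{ass:G} with $\psi_n(x)=\mu_nx$ and $\mu=\gamma\delta$.
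\end{remark}

The worst case is described by a scalar recursion, in which $\psi_n$ is replaced by its chord below the tolerance.

\begin{definition}
Set $\psi_n^0:=\psi_n$ and, for $\eps\in(0,c_0]$,
\[
 \psi_n^\eps(x):=\begin{cases}\psi_n(x)&\text{for }x\ge\eps,\\ x\,\psi_n(\eps)/\eps&\text{for }x<\eps.\end{cases}
\]
Given $g\in[0,c_0]$, the \emph{comparison sequence} is defined by $x_1^\eps:=g$ and $x_{n+1}^\eps:=x_n^\eps-\psi_n^\eps(x_n^\eps)$.
\end{definition}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass:G} hold and let $g:=\E[\scrG(\eta_0)]$. Then, for all $t\ge0$ and $\eps\in(0,c_0]$, we have $\E[\scrG(\eta_t)]\le\E[x^0_{\sfN_t}]$ and
\begin{equation}\label{eq:exact}
 \p\bigl(\scrG(\eta_t)\ge\eps\bigr)\le W_\eps(t):=e^{-t}\sum_{n=0}^\infty\frac{t^n}{n!}\min\Bigl\{1,\frac{x_{n+1}^\eps}{\eps}\Bigr\}.
\end{equation}
Conversely, let $(\psi_n)$ be as in Assumption~\ref{ass:G} and let $0<\eps\le g\le c_0$. Then there are a kernel on $P=[0,1]$, a permutation invariant $\scrG$ satisfying Assumption~\ref{ass:G}, and an initial state with $\scrG(\eta_0)=g$, for which \eqref{eq:exact} is an equality for all $t\ge0$. The bound on the mean is attained as well.
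\end{theorem}

For gains of power type, we obtain explicit rates. By Remark~\ref{rem:equiv}, the case $\kappa=0$ below is precisely the setting of \eqref{eq:NT}.

\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass:G} hold with $\psi_n(x)=\mu n^{-\beta}x\,(x/c_0)^\kappa$, where $\mu\in(0,1)$, $\beta\in[0,1]$, $\kappa\ge0$, and $(1+\kappa)\mu\le1$. Let $g:=\E[\scrG(\eta_0)]$, $\eps>0$, and $t\ge0$.
\begin{enumerate}
\item If $\kappa=0$, then $\E[\scrG(\eta_t)]\le g\,\Theta_{\mu,\beta}(t)$ and
\[
 \p\bigl(\scrG(\eta_t)\ge\eps\bigr)\le\frac g\eps\,\Theta_{\mu,\beta}(t)\le\frac g\eps\,e^{-\mu\tau_\beta(t)}.
\]
For fixed $\eps\le g$, the worst case satisfies $W_\eps(t)\sim(g/\eps)\,\Theta_{\mu,\beta}(t)$ as $t\to\infty$. In addition,
\[
 \limsup_{t\to\infty}\frac{\log\scrG(\eta_t)}{\tau_\beta(t)}\le-\mu\qquad\text{almost surely.}
\]
\item If $\kappa>0$, then
\[
 \p\bigl(\scrG(\eta_t)\ge\eps\bigr)\le\exp\Bigl(\frac1\kappa-\mu\Bigl(\frac{\eps}{c_0}\Bigr)^{\kappa}\tau_\beta(t)\Bigr).
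\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{Upper bounds.} Fix $\eps\in[0,c_0]$. Since $\psi_n(x)/x$ is nondecreasing, we have $\psi_n^\eps(x)=\max\{\psi_n(x),x\psi_n(\eps)/\eps\}$ for $\eps>0$. Hence $\psi_n^\eps$ is convex and $1$-Lipschitz, and $\Psi_n(x):=x-\psi_n^\eps(x)$ is a concave nondecreasing map of $[0,c_0]$ into itself. Define
\[
 X_n:=\scrG(\xi_n)\,\mathbf 1_{\{\scrG(\xi_n)\ge\eps\}}.
\]
If $\scrG(\xi_n)\ge\eps$, then $\E[X_{n+1}\mid\xi_n]\le(\scrG+L\scrG)(\xi_n)\le\Psi_n(X_n)$. Otherwise, monotonicity gives $X_{n+1}=0=\Psi_n(X_n)$. By Jensen's inequality, $\E[X_{n+1}]\le\Psi_n(\E[X_n])$, and by induction, $\E[X_n]\le x_n^\eps$. For $\eps=0$, this bounds the mean of $\scrG(\xi_n)$. For $\eps>0$, it gives
\[
 \p\bigl(\scrG(\xi_n)\ge\eps\bigr)\le\min\{1,x_n^\eps/\eps\}.
\]
Both assertions now follow from the independence in \eqref{eq:chain}.

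\emph{Equality.} Put $g_n:=\max\{x_n^\eps,\eps\}$ and
\[
 \rho_n:=\frac{g_n-\psi_n(g_n)}{g_{n+1}}.
\]
The numerator equals $x_{n+1}^\eps$ if $x_n^\eps\ge\eps$, and lies in $[0,\eps]$ otherwise. Thus $\rho_n\in[0,1]$. For $\eta\in\Omega_n$, let
\[
 \lambda(\eta,\cdot):=\rho_n\unif_{[0,1]}+(1-\rho_n)\delta_1,\qquad
 \scrG(\eta):=\begin{cases}0&\text{if some entry of $\eta$ equals $1$},\\ g_n&\text{otherwise},\end{cases}
\]
and start from the point $0$. Since $(g_n)$ is nonincreasing and $g_1=g$, the function $\scrG$ is bounded and monotone. The choice of $\rho_n$ gives $-L\scrG=\psi_n(\scrG)$ on $\Omega_n$.

We have $\psi_n^\eps(x_n^\eps)=x_n^\eps\psi_n(g_n)/g_n$, and therefore $\rho_nx_n^\eps/g_n=x_{n+1}^\eps/g_{n+1}$. Consequently,
\[
 \p\bigl(\scrG(\xi_n)\ge\eps\bigr)=\rho_1\cdots\rho_{n-1}=\frac{x_n^\eps}{g_n}=\min\{1,x_n^\eps/\eps\}\qquad\text{for all }n\ge1,
\]
so \eqref{eq:exact} is an equality. For the mean, take $\scrG:=x_n^0$ on $\Omega_n$ and any kernel.
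\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
We may assume $\eps\le c_0$.

(1) Here $x_n^0=x_n^\eps=g\pi_n$, so the bounds follow from Theorem~\ref{thm:exact} and Lemma~\ref{lem:theta}. Choose $n_0$ with $g\pi_{n_0}\le\eps$. Then
\[
 0\le\frac g\eps\,\Theta_{\mu,\beta}(t)-W_\eps(t)\le\frac g\eps\,\p(\sfN_t\le n_0)=O\bigl(t^{n_0}e^{-t}\bigr).
\]
This is negligible compared with $\Theta_{\mu,\beta}(t)\ge e^{-\mu t}$. Next, $\scrG(\xi_n)/\pi_n$ is a nonnegative supermartingale, and so it is almost surely bounded. The last assertion follows because $\pi_n\le e^{-\mu\tau_\beta(n-1)}$ and $\tau_\beta(\sfN_t-1)/\tau_\beta(t)\to1$ almost surely.

(2) Let $\vartheta:=(\eps/c_0)^\kappa$ and
\[
 h(x):=\begin{cases}x/\eps&\text{for }x\le\eps,\\ \exp\bigl(\kappa^{-1}(1-(\eps/x)^\kappa)\bigr)&\text{for }x\ge\eps.\end{cases}
\]
For $x>\eps$, we find $h'(x)=\eps^\kappa x^{-1-\kappa}h(x)$ and $h''(x)=h'(x)\bigl((\eps/x)^\kappa-1-\kappa\bigr)/x<0$. Hence $h$ is $C^1$ and concave, and
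\[
 \min\{1,x/\eps\}\le h(x)\le e^{1/\kappa},\qquad h'(x)\,\psi_n^\eps(x)=\vartheta\mu_n\,h(x)\qquad\text{on }[0,c_0].
\]
The tangent line inequality gives $h(x_{n+1}^\eps)\le(1-\vartheta\mu_n)h(x_n^\eps)$. Thus $W_\eps(t)\le e^{1/\kappa}\Theta_{\vartheta\mu,\beta}(t)$, and Lemma~\ref{lem:theta} completes the proof.
\end{proof}

\section{Example: Interpolation in 1D}\label{sec:interpolation}
From now on, $P=[a,b]$, the function $f\in C^2(P)$ is not affine, and $\eta_0$ is a fixed interior point. We put
\[
 c_f:=\|f''\|_{\sup},\qquad c_0:=\frac{|P|^2}{8}\int_P|f''|\,dx,
\]
and fix a closed interval $I\subset P$ of positive length on which $|f''|\ge m_f>0$.

The points of $\eta$ divide $P$ into a family $\calD(\eta)$ of closed intervals, called cells. For an interval $D$, let $\calE(D)$ be the $L^1(D)$-distance between $f$ and its chord over $D$. The $L^1$-error of the piecewise linear interpolant is
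\[
 \scrG(\eta):=\sum_{D\in\calD(\eta)}\calE(D).
\]
The kernels we consider select a cell according to a weight $w$, and then a uniform point in that cell:
\begin{equation}\label{eq:kernel}
 \lambda_w(\eta,\cdot):=\frac1{Z(\eta)}\sum_{D\in\calD(\eta)}w(D)\,\unif_D,\qquad Z(\eta):=\sum_{D\in\calD(\eta)}w(D).
\end{equation}
Uniform sampling corresponds to $w(D)=|D|$.

\begin{theorem}\label{thm:uniform}
There is $c>0$ such that $\scrG_n^*\ge c\,n^{-2}$ for all $n\ge1$. For uniform sampling,
\begin{equation}\label{eq:tail}
 \p\bigl(\scrG(\eta_t)\ge\eps\bigr)\le\exp\Bigl(2-\frac t2\sqrt{\eps/c_0}\Bigr)\qquad\text{for all }\eps>0,\ t\ge0.
\end{equation}
In particular, $\E[\scrG(\eta_t)]\asymp t^{-2}$ and $\operatorname{Var}\scrG(\eta_t)=O(t^{-4})$.
\end{theorem}

\begin{remark}
Theorem~5.9 of \cite{NT} asserts that $\p(\scrG(\eta_t)>\eps)\le m_\scrG\,\eps^{-1}e^{-\gamma\delta t}$, with positive constants independent of $\eps$ and $t$. No kernel has this property. Indeed, for $\eps=c/(2t^2)$ the left-hand side tends to one by Theorem~\ref{thm:uniform}, while the right-hand side tends to zero. The error occurs in the proof of \cite[Lemma~5.12]{NT}. A new node changes the interpolant only on its own cell, but the resulting gain is integrated there over all of $[a,b]$.
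\end{remark}

Since $\scrG$ need not be monotone, we work with a majorant. For $D=[x_-,x_+]$, define
\[
 \widehat\calE(D):=\frac12\int_D(z-x_-)(x_+-z)\,|f''(z)|\,dz,\qquad
 \widehat\scrG(\eta):=\sum_{D\in\calD(\eta)}\widehat\calE(D).
\]

\begin{lemma}\label{lem:half}
We have $\calE(D)=\widehat\calE(D)$ if $f''$ does not change sign on $D$. In general,
\begin{equation}\label{eq:cell}
 \frac{|D|^3}{12}\min_D|f''|\le\calE(D)\le\widehat\calE(D)\le
 \min\Bigl\{\frac{|D|^3}{12}\max_D|f''|,\ \frac{|D|^2}{8}\int_D|f''|\,dx\Bigr\}.
\end{equation}
The function $\widehat\scrG$ is monotone and bounded by $c_0$, and for the kernel \eqref{eq:kernel},
\begin{equation}\label{eq:drift}
 -L\widehat\scrG(\eta)=\frac1{2Z(\eta)}\sum_{D\in\calD(\eta)}w(D)\,\widehat\calE(D).
\end{equation}
\end{lemma}

\begin{proof}
The chord minus $f$ equals $\int_Dk(\cdot,z)f''(z)\,dz$, where $k\ge0$ is the Dirichlet Green function of $-d^2/dx^2$ on $D$. Since $\int_Dk(x,z)\,dx=(z-x_-)(x_+-z)/2$, we obtain the first assertion and \eqref{eq:cell}, and hence $\widehat\scrG\le c_0$.

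It also follows that $\widehat\calE(D)$ is the area between a convex function $F$ with $F''=|f''|$ and its chord $F_D$. Splitting $D$ at $y$ removes from this region a triangle of area $\frac12|D|(F_D-F)(y)\ge0$. For $y$ uniform in $D$, the mean of this area is $\frac12\widehat\calE(D)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $D$ be a cell with $|D\cap I|=3\ell>0$, and let $u$ be $f$ minus its chord over $D$. For $x$ in the first third of $D\cap I$, we have $|u(x)-2u(x+\ell)+u(x+2\ell)|\ge m_f\ell^2$. Integration gives $2\calE(D)\ge m_f\ell^3$. A configuration $\eta\in\Omega_n$ has at most $n+1$ cells, so
\[
 \scrG(\eta)\ge\frac{m_f}{54}\sum_D|D\cap I|^3\ge\frac{m_f|I|^3}{54(n+1)^2}.
\]
For uniform sampling, H\"older's inequality, \eqref{eq:cell}, and \eqref{eq:drift} give
\[
 \widehat\scrG^{\,3/2}\le\Bigl(\sum_D|D|\,\widehat\calE(D)\Bigr)\Bigl(\sum_D\frac{\widehat\calE(D)}{|D|^2}\Bigr)^{1/2}
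 \le\bigl(-2|P|\,L\widehat\scrG\bigr)\frac{\sqrt{c_0}}{|P|}.
\]
Thus Theorem~\ref{thm:rates}(2) applies to $\widehat\scrG\ge\scrG$ with $\mu=\kappa=1/2$ and $\beta=0$, which proves \eqref{eq:tail}. By \eqref{eq:tail}, every moment of $t^2\scrG(\eta_t)$ is bounded in $t$. The lower bound on the mean follows from $\scrG(\eta_t)\ge c\,\sfN_t^{-2}$.
\end{proof}

\section{Randomized Polytope Division Methods}\label{sec:rpdm}
We compare two choices of weights in \eqref{eq:kernel}, using a common construction. Split each of the two cells of $\calD(\eta_0)$ at an independent uniform point, and repeat this indefinitely. Let $\calT_j$ be the cells of generation $j\ge0$, and let $\calT:=\bigcup_j\calT_j$. For $q>-1$, a uniform split of a cell of length $\ell$ changes the sum of the $q$-th powers of the lengths on average by
\begin{equation}\label{eq:omega}
 -\omega_q\ell^q,\qquad\text{where }\omega_q:=1-\frac2{q+1}=\frac{q-1}{q+1}.
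\end{equation}
In particular, $\E\sum_{D\in\calT}|D|^2\le\sum_j(2/3)^j|P|^2<\infty$, and the mesh size of $\calT_j$ tends to zero almost surely.

Attach independent standard exponential variables $\zeta_D$ to the cells. Given a bounded positive weight $w$, let $D$ live for a time $\zeta_D/w(D)$, after which its two children replace it. We denote by $\calD_s^w$ the cells alive at the auxiliary time $s$. By lack of memory, the successive values of $\calD_s^w$ have the law of $(\calD(\xi_n))_{n\ge1}$ under $\lambda_w$, and we identify the two sequences. At a fixed time $s$, larger weights give finer partitions.

\subsection{Exponential weights}
In one dimension, the R-PDM kernel of \cite[Section~6]{NT} is \eqref{eq:kernel} with $w(D)=\exp(\alpha\,\calE(D)/|D|)$ for a fixed parameter $\alpha$.

\begin{theorem}\label{thm:rpdm}
For every non-affine $f\in C^2(P)$ and every $\alpha\ge0$, R-PDM satisfies
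\[
 \E[\scrG(\eta_t)]\asymp t^{-1/2},\qquad\operatorname{Var}\scrG(\eta_t)\asymp t^{-5/7},
\]
and
\[
 \lim_{t\to\infty}\frac{\log\scrG(\eta_t)}{\log t}=-(9-6\sqrt2)=-0.5147\ldots\qquad\text{almost surely.}
\]
\end{theorem}

The reason is that small cells have nearly equal weights. By \eqref{eq:cell}, there is $K>0$ such that, with $K_1:=1+K|P|^2$ and almost surely,
\begin{equation}\label{eq:flat}
 1\le w(D)\le1+K|D|^2\le K_1,\qquad n+1\le Z(\xi_n)\le n+K_1.
\end{equation}
We first estimate power sums of the cell lengths. Let $S_q(\eta):=\sum_{D\in\calD(\eta)}|D|^q$, and let $S_q^I(\eta)$ be the same sum restricted to the cells $D\subset I$.

\begin{lemma}\label{lem:powers}
For every $q>1$, we have $\E[S_q^I(\xi_n)]\asymp\E[S_q(\xi_n)]\asymp n^{-\omega_q}$.
\end{lemma}

\begin{proof}
By \eqref{eq:omega} and \eqref{eq:flat}, $-LS_q(\xi_n)\ge\omega_qS_q(\xi_n)/(n+K_1)$. Iterating gives $\E[S_q(\xi_n)]=O(n^{-\omega_q})$.

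For the lower bound, put $R:=K\omega_q/(\omega_{q+2}-\omega_q)$ and
\[
 u(\ell):=\ell^q-R\ell^{q+2},\qquad\chi(\ell):=\omega_q\ell^q-R\omega_{q+2}\ell^{q+2}.
\]
The choice of $R$ ensures that
\[
 (1+K\ell^2)\chi(\ell)\le\chi(\ell)+K\omega_q\ell^{q+2}=\omega_qu(\ell).
\]
Take an interval $I'\subset I$ so short that $\chi$, and hence $u$, is positive on $(0,|I'|]$. Let $U(\eta)$ be the sum of $u(|D|)$ over the cells $D\subset I'$. Splitting such a cell decreases $U$ on average by $\chi(|D|)$. Splitting any other cell does not decrease $U$. Therefore,
\[
 -LU(\xi_n)\le\frac1{n+1}\sum_{D\subset I'}(1+K|D|^2)\chi(|D|)\le\frac{\omega_q}{n+1}\,U(\xi_n).
\]
With positive probability, the second and third nodes both fall in $I'$, so $\E[U(\xi_3)]>0$. Iterating gives $\E[S_q^I(\xi_n)]\ge\E[U(\xi_n)]\ge c\,n^{-\omega_q}$ for $n\ge3$ and some $c>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rpdm}]
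\emph{Mean.} By \eqref{eq:cell},
\begin{equation}\label{eq:sandwich}
 \frac{m_f}{12}\,S_3^I\le\scrG\le\frac{c_f}{12}\,S_3.
\end{equation}
Since $\omega_3=1/2$, the claim follows from Lemma~\ref{lem:powers} and \eqref{eq:transfer}.

\emph{Variance.} Write $S_3^2=S_6+Q$, where $Q:=\sum_{D\ne D'}|D|^3|D'|^3$ is a sum over ordered pairs. Splitting $D$ halves, on average, the terms of $Q$ that contain $D$. The two children together create additional terms of total size at most $|D|^6$. By \eqref{eq:flat},
\[
 LQ(\xi_n)\le-\frac{Q(\xi_n)}{n+K_1}+\frac{K_1S_6(\xi_n)}{n+1}.
\]
Since $\omega_6=5/7$, Lemma~\ref{lem:powers} yields
\[
 (n+K_1)\,\E[Q(\xi_{n+1})]\le(n-1+K_1)\,\E[Q(\xi_n)]+O(n^{-5/7}).
\]
Summing gives $\E[Q(\xi_n)]=O(n^{-5/7})$. Together with $(S_3^I)^2\ge S_6^I$, \eqref{eq:sandwich}, and \eqref{eq:transfer}, this shows that $\E[\scrG(\eta_t)^2]\asymp t^{-5/7}$. The squared mean has the smaller order $t^{-1}$.

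\emph{Almost sure rate.} The function $q\mapsto\omega_q/q$ on $(0,\infty)$ attains its maximum $v:=3-2\sqrt2$ at $q_*:=1+\sqrt2$. We use the following case of the theorem on the largest fragment \cite[Corollary~1.4]{Ber}: if every interval splits at unit rate at a uniform point, then the largest interval at time $s$ has length $e^{-vs+o(s)}$ almost surely.

Consider first the weight $1$. The number of cells in $\calD_s^1$ is a Yule process, so it equals $e^{s+o(s)}$ almost surely. By \eqref{eq:omega}, $e^{q_*vs}\sum_{D\in\calD_s^1}|D|^{q_*}$ is a nonnegative martingale, and it is therefore almost surely bounded. Since $q_*<3$,
\[
 \sum_{D\in\calD_s^1}|D|^3\le\Bigl(\sum_{D\in\calD_s^1}|D|^{q_*}\Bigr)^{3/q_*}=O(e^{-3vs}).
\]
Almost surely, some cell of $\calT$ lies in $I$, and the cited theorem holds for the descendants of each of the countably many cells. Hence both $S_3$ and $S_3^I$, evaluated on $\calD_s^1$, equal $e^{-3vs+o(s)}$.

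For the R-PDM weight, \eqref{eq:flat} gives $0\le\zeta_D-\zeta_D/w(D)\le K\zeta_D|D|^2$. Thus every splitting time is advanced by at most
\[
 \Delta:=K\sum_{D\in\calT}\zeta_D|D|^2,
\]
which has finite mean. Consequently, $\calD_s^w$ is finer than $\calD_s^1$ and coarser than $\calD_{s+\Delta}^1$. The number of cells, the sum $S_3$, and the length of the largest descendant of a given cell are monotone under refinement. By \eqref{eq:sandwich}, $\calD_s^w$ therefore has $e^{s+o(s)}$ cells and error $e^{-3vs+o(s)}$. We conclude that $\log\scrG(\xi_n)/\log n\to-3v$, and the claim follows from $\sfN_t/t\to1$.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:uniform} and~\ref{thm:rpdm}, R-PDM eventually has a larger mean error and a larger variance than uniform sampling. The proofs of these two estimates use only \eqref{eq:flat}, so they also cover the implementation in \cite{NT}, which evaluates the error at one point per cell. There is no conflict with the experiments reported there. They use $\alpha=500$ and stop at an average pointwise error of $10^{-2}$, before the weights are close to one.
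\end{remark}

\begin{remark}
The case $\beta=1$ of Theorem~\ref{thm:rates} occurs for R-PDM in every dimension. Let $f$ be convex and continuous on a simplex in $\R^d$. Divide the selected cell by joining the new point to its facets, and interpolate linearly on the resulting $dn+1$ simplices. The triangle in Lemma~\ref{lem:half} becomes a pyramid, and a uniform split removes on average a fraction $1/(d+1)$ of the error of the cell. Along the chain, which is where the proof of Theorem~\ref{thm:exact} uses the assumption, we obtain
\[
 -L\scrG(\xi_n)\ge\frac{e^{-\alpha(\max f-\min f)}}{(d+1)(dn+1)}\,\scrG(\xi_n),
\]
with equality for $\alpha=0$. Theorem~\ref{thm:rates} then gives a polynomial rate, whereas \eqref{eq:NT} gives a logarithmic one. We do not determine the exact exponent for $d\ge2$ and $\alpha>0$.
\end{remark}

\subsection{Power weights}
We now choose $w(D)=\calE(D)^p$. The resulting kernel depends only on ratios of cell errors, so it continues to distinguish between cells as the errors become small.

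\begin{theorem}\label{thm:power}
Let $f\in C^2(P)$ be convex and not affine, and let $w(D)=\calE(D)^p$ with $p\ge1/3$.
\begin{enumerate}
\item The estimate \eqref{eq:tail} holds.
\item If $p\ge1$, then for all $k\ge1$, $\eps\ge2\scrG_k^*$, and $t\ge0$,
\[
 \p\bigl(\scrG(\eta_t)\ge\eps\bigr)\le\frac{\scrG(\eta_0)}{\eps}\,e^{-t/(8k)}.
\]
\item If $f''>0$ on $P$, then $t^2\scrG(\eta_t)\to C_p\,\calA^3$ in probability and with all moments, where
\[
 \calA:=\int_P\Bigl(\frac{f''}{12}\Bigr)^{1/3}dx,\qquad
 C_p:=\frac{\Gamma\bigl(\frac1{3p}\bigr)^2\,\Gamma\bigl(\frac4{3p}\bigr)}{\Gamma\bigl(\frac2{3p}\bigr)^3}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $f''>0$, it is classical that $n^2\scrG_n^*\to\calA^3$ (cf.\ \cite{MV}). Indeed, by \eqref{eq:cell}, $\sum_D\calE(D)^{1/3}\to\calA$ whenever $\scrG\to0$, and H\"older's inequality gives $(n+1)^2\scrG\ge(\sum_D\calE(D)^{1/3})^3$. Nodes that equidistribute $(f'')^{1/3}$ attain this bound asymptotically. Thus $C_p$ is the limiting ratio between the error of the method and the optimal value of the COP. We have $C_{1/3}=6$, $C_1=2.58\ldots$, and $C_p\to2$ as $p\to\infty$.
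\end{remark}

To prove (3), we compare the process locally with a model in which the weight is a power of the length. For $r>0$, run the construction above from the single cell $[0,1]$ with weight $|D|^r$. Let $M_q(s)$ be the sum of the $q$-th powers of the lengths at time $s$. The following lemma is classical (see \cite{Fil,BD2}), and we include a proof in Appendix~\ref{app:model}.

\begin{lemma}\label{lem:model}
For every $q>-1$,
\[
 \lim_{s\to\infty}s^{(q-1)/r}\,\E[M_q(s)]=A_q:=\frac{\Gamma((q+1)/r)}{\Gamma(2/r)}.
\]
\end{lemma}

\begin{lemma}\label{lem:lln}
Let $f''>0$, $w=\calE^p$, $r:=3p$, and $H_q(s):=\sum_{D\in\calD_s^w}\calE(D)^{q/3}$. For $q\in\{0,3\}$,
\[
 s^{(q-1)/r}H_q(s)\to A_q\,\calA\qquad\text{in probability as }s\to\infty.
\]
\end{lemma}

\begin{proof}
Put $\varphi:=(f''/12)^{1/3}$ and fix a generation $j$. For $D\in\calT_j$, let $b_D$ be its birth time, and let $\varphi_D^-$ and $\varphi_D^+$ be the minimum and maximum of $\varphi$ on $D$. Let $\calF_j$ be the $\sigma$-algebra generated by these cells and birth times. Rescaling the subtree of $D$ to unit length, while keeping its exponential variables, defines a copy $M_q^D$ of $M_q$. These copies are independent of each other and of $\calF_j$. For $s\ge\max_Db_D$, set
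\[
 Y_D^\pm(s):=s^{(q-1)/r}\,|D|^q\,M_q^D\bigl((\varphi_D^\pm|D|)^r(s-b_D)\bigr).
\]

By \eqref{eq:cell}, every cell $D'\subset D$ satisfies $(\varphi_D^-|D'|)^r\le w(D')\le(\varphi_D^+|D'|)^r$. Refinement increases the number of cells and decreases the sum of the cubed lengths. Hence
\begin{equation}\label{eq:bounding}
\begin{aligned}
 \sum_DY_D^-&\le s^{-1/r}H_0(s)\le\sum_DY_D^+&&\text{for }q=0,\\
 \sum_D(\varphi_D^-)^3Y_D^+&\le s^{2/r}H_3(s)\le\sum_D(\varphi_D^+)^3Y_D^-&&\text{for }q=3,
\end{aligned}
\end{equation}
where the sums run over $\calT_j$.

The lengths in the model sum to one, so Jensen's inequality gives $M_q^{3/2}\le M_{(3q-1)/2}$. Here $(3q-1)/2>-1$. Lemma~\ref{lem:model} thus yields
\[
 \lim_{s\to\infty}\E[Y_D^\pm\mid\calF_j]=A_q|D|(\varphi_D^\pm)^{1-q},\qquad
 \limsup_{s\to\infty}\E[(Y_D^\pm)^{3/2}\mid\calF_j]\le C|D|^{3/2},
\]
with $C$ depending only on $f$ and $p$. For independent centered variables $V_i$, the inequality of von Bahr and Esseen \cite{vBE} states that $\E|\sum_iV_i|^{3/2}\le2\sum_i\E|V_i|^{3/2}$. We apply it conditionally on $\calF_j$. Each bounding sum $B(s)$ in \eqref{eq:bounding} then satisfies
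\[
 \limsup_{s\to\infty}\E\bigl[|B(s)-A_q\calA|\bigm|\calF_j\bigr]\le
 \delta_j:=C'\max_{D\in\calT_j}(\varphi_D^+-\varphi_D^-)+C'\Bigl(\sum_{D\in\calT_j}|D|^{3/2}\Bigr)^{2/3},
\]
with $C'$ depending only on $f$, $P$, and $p$. The first term bounds the distance of the limiting conditional mean from $A_q\calA$, and the second bounds the fluctuation. By \eqref{eq:bounding} and the reverse Fatou lemma,
\[
 \limsup_{s\to\infty}\E\min\bigl\{1,|s^{(q-1)/r}H_q(s)-A_q\calA|\bigr\}\le\E\min\{1,2\delta_j\}.
\]
The mesh size of $\calT_j$ tends to zero, so $\delta_j\to0$ almost surely. Letting $j\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Since $f$ is convex, $\scrG=\widehat\scrG$, and $\scrG>0$ by Theorem~\ref{thm:uniform}. Write $T_p:=\sum_D\calE(D)^p$. By \eqref{eq:drift}, $-L\scrG=T_{p+1}/(2T_p)$. This ratio is nondecreasing in $p>0$, because $\log T_p$ is convex in $p$.

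(1) H\"older's inequality and \eqref{eq:cell} give $T_{1/3}\le c_0^{1/3}$ and $\scrG\le T_{4/3}^{2/3}\,T_{1/3}^{1/3}$. Hence
\[
 -L\scrG\ge\frac{T_{4/3}}{2T_{1/3}}\ge\frac{\scrG^{3/2}}{2T_{1/3}^{3/2}}\ge\frac{\scrG^{3/2}}{2\sqrt{c_0}},
\]
and Theorem~\ref{thm:rates}(2) applies as before.

(2) We derive an analogue of the one-step inequality for randomly pivoted Cholesky in \cite{CETW}. Let $\sigma\in\Omega_k$. The cells of $\calD(\eta)$ with no point of $\sigma$ in their interior belong to the common refinement of $\calD(\eta)$ and $\calD(\sigma)$. By monotonicity, their total error is at most $\scrG(\sigma)$. There are at most $k$ other cells, so the Cauchy--Schwarz inequality gives $T_2\ge(\scrG(\eta)-\scrG(\sigma))_+^2/k$. Optimizing over $\sigma$, we obtain
\[
 -L\scrG\ge\frac{T_2}{2\scrG}\ge\psi(\scrG),\qquad\psi(x):=\frac{(x-\scrG_k^*)_+^2}{2kx},\quad\psi(0):=0.
\]
The function $\psi$ is convex and $1$-Lipschitz. For $2\scrG_k^*\le\eps\le c_0$, we have $\psi^\eps(x)\ge x\psi(\eps)/\eps\ge x/(8k)$. Thus $x_{n+1}^\eps\le\scrG(\eta_0)(1-1/(8k))^n$, and \eqref{eq:exact} gives the claim. The case $\eps>c_0$ is trivial.

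(3) Note that $H_0(s)$ is the number of cells of $\calD_s^w$ and that $H_3(s)$ is its error. Fix $\delta\in(0,1)$ and set $s_\pm:=\bigl((1\pm\delta)n/(A_0\calA)\bigr)^r$. By Lemma~\ref{lem:lln}, $H_0(s_-)<n+1<H_0(s_+)$ with probability tending to one. On this event, monotonicity gives $H_3(s_+)\le\scrG(\xi_n)\le H_3(s_-)$. The same lemma shows that
\[
 n^2H_3(s_\pm)\to(1\pm\delta)^{-2}A_0^2A_3\,\calA^3\qquad\text{in probability.}
\]
Since $A_0^2A_3=C_p$ and $\delta$ is arbitrary, $n^2\scrG(\xi_n)\to C_p\calA^3$ in probability. By \eqref{eq:chain}, the same holds for $t^2\scrG(\eta_t)$. By (1), all moments of $t^2\scrG(\eta_t)$ are bounded, and so they converge as well.
\end{proof}

\appendix
\section{Moments of the model process}\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Let $\overline M_q(s):=\E[M_q(s)]$. All jumps of $M_q$ have the same sign, so the compensation formula and \eqref{eq:omega} give
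\[
 \overline M_q(s)=1-\omega_q\int_0^s\overline M_{q+r}(s')\,ds'.
\]
For $q\ge1$, we have $0\le\overline M_q\le1$. Descending in steps of size $r$ shows that $\overline M_q$ is locally bounded for every $q>-1$. We now iterate the identity $k$ times. Since $0\le\omega_{q+ir}\le1$ for all but finitely many $i$, the remainder is $O(s^k/k!)$ as $k\to\infty$. Therefore,
\[
 \overline M_q(s)=\sum_{k=0}^\infty\frac{(-s)^k}{k!}\prod_{i=0}^{k-1}\frac{q-1+ir}{q+1+ir}
 ={}_1F_1\Bigl(\frac{q-1}r;\frac{q+1}r;-s\Bigr).
\]
For $y>\max\{0,x\}$, one has ${}_1F_1(x;y;-s)\sim\Gamma(y)\,s^{-x}/\Gamma(y-x)$ as $s\to\infty$ \cite[(13.2.39), (13.7.1)]{DLMF}. This is the asserted limit.
\end{proof}

\end{document}
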